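\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,bm,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\thb}{\bm{\theta}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nor}{\mathcal{N}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Minimally Informed Expectation-Maximisation:\\
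learning a Gaussian mixture with unknown\\ weights, means and covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Expectation-Maximisation (EM) is the standard algorithm for fitting a mixture of Gaussians with a shared covariance matrix, yet its global convergence theory assumes that this matrix is known. In this paper, we analyse EM when the weights, the means and the covariance are all unknown. For any number of classes with collinear means, in any dimension $d$, we prove that the population likelihood has no spurious local maximum among mixture distributions, and that population EM either finds the true mixture or loses a component. For two arbitrary classes, we prove that EM converges from almost every initial direction if one bit of the initialisation, the sign of its offset, is set correctly. This bit can be computed without labels. When the classes have unequal sizes, an off-centre random start that ignores the bit succeeds with probability tending to $1/2$. With the bit, EM needs $\Theta(d^{2/3})$ iterations, and $O(d^3\log d)$ samples suffice.
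\end{abstract}

\section{Introduction}
\label{sec:intro}
The Expectation-Maximisation (EM) algorithm \cite{DLR} is the usual way to fit a Gaussian mixture. If the components share one covariance matrix, the fitted mixture defines a linear classifier, so that EM trains a Linear Discriminant Analysis (LDA) model without labels. In this form the method goes back to Day \cite{Day}, and it re-estimates the weights, the means and the covariance at every iteration. Since the likelihood is not concave, the general theory only promises a stationary point \cite{Wu}. To our knowledge, it has remained open whether this algorithm finds the true mixture from an uninformed start, even for two classes and infinitely many samples.

Much more is known when the covariance is given. Global convergence for two balanced classes was proved in \cite{XHM16,DTZ}, with sharp finite-sample bounds in \cite{WZ}. Unequal classes with means $\pm\bm{\mu}$ were treated with learned weights in \cite{XHM18} and with known weights in \cite{WB}. Univariate mixtures with free weights are the subject of a recent preprint \cite{Free}, whose proofs we have not examined. On the negative side, Srebro's question whether the population likelihood is free of spurious local maxima \cite{Srebro} has a counterexample with three components and fixed weights, already on the line \cite{Jin}.

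For an unknown covariance, the guarantees in \cite{CMZ} are local: they require a start close to the truth. Davis, D\'iaz and Wang \cite{DDW} obtain a warm start for balanced classes from a separate spectral method. EM with a learned variance has also been analysed on data that consist of a single Gaussian \cite{Dwivedi}. Unequal weights and unknown variances are still listed as a gap in the theory in \cite{Langevin}.

Our starting point is the minimally informed LDA (MILDA) model of Heintz, Francart and Bertrand \cite{MILDA}. It rests on the fact that the within-class covariance and the global covariance differ by a rank-1 term along the difference of the class means. By the Sherman-Morrison identity, exchanging them only rescales the LDA vector. We apply this to the soft classes inside each EM iteration, and keep track of the scale factor that MILDA is free to discard. This factor turns out to shrink every uninformative direction, at a rate set by how far the soft labels are from a linear function. The problem thereby reduces to a few scalars, which leads to the following results:
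\begin{itemize}
\item \textbf{Any number of collinear classes:} A stationary point of the population likelihood is either the true mixture or has too few distinct components. In the latter case, an arbitrarily small change of the mixture improves it (Theorem~\ref{thm:landscape}). EM converges to the truth unless it loses a component (Theorem~\ref{thm:dichotomy}). This covers all univariate mixtures with a common variance.
\item \textbf{Two classes, correct sign:} EM converges to the truth from almost every direction, provided the initial offset is zero or has the sign opposite to the skewness of the projected data (Theorem~\ref{thm:global}). No separation or balance is required.
\item \textbf{Two unequal classes, wrong sign:} EM collapses to a single Gaussian from an open set of starts, even on the line. In high dimension, this affects half of all off-centre random starts (Theorem~\ref{thm:collapse}). Convergence from almost every start is thus false once the covariance is learned.
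\item \textbf{Two unequal classes, cost:} With the correct sign, an off-centre random start takes $\Theta(d^{2/3})$ iterations, also on a finite sample (Theorem~\ref{thm:time} and Corollary~\ref{cor:sample}).
\end{itemize}

Section~\ref{sec:EM} describes the fixed points of EM and proves global convergence. Section~\ref{sec:sensitivity} studies the effect of a wrong sign and of sampling errors. Section~\ref{sec:cost} counts the iterations, and Section~\ref{sec:conclusion} lists what remains open.

Vectors are written in bold, and a superscript $+$ marks a quantity after one iteration. We write $\phi_\sigma$ for the density of $\Nor(0,\sigma^2)$ and $Z$ for a standard normal variable. The letter $C$ is a positive constant that may change between lines. From Section~\ref{subsec:framework} onwards, constants may depend on the class proportions and the class separation, but never on $d$.

\section{Minimally informed EM}
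\label{sec:EM}
We first recall the algorithm. In Section~\ref{subsec:fixed} we find its possible limits for any number of collinear classes. In Section~\ref{subsec:framework} we turn to two classes and show how the one remaining bad limit is avoided.

\subsection{Expectation-Maximisation}
Let $\x\in\R^d$ have law $P=\sum_{i=1}^k q_i\Nor(\bm{\mu}_i,\Sigma)$, with $k\ge2$, $q_i>0$, $\Sigma\succ0$ and distinct means that lie on a line. The last condition is automatic if $k=2$ or $d=1$. A model $\M$ consists of positive weights $\pi_j$, means $\m_j$ ($j\le\ell$) and a covariance $S\succ0$. Let $f_\M$ be its density, $L(\M)=\E\log f_\M(\x)$ its population log-likelihood, and $r_j(\x)$ the posterior probability of component $j$. One iteration of population EM is
\begin{equation}
\label{eq:EM}
\pi_j^+=\E r_j,\qquad \m_j^+=\frac{\E[r_j\x]}{\pi_j^+},\qquad
S^+=\sum_j\E\big[r_j(\x-\m_j^+)(\x-\m_j^+)^\top\big].
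\end{equation}
Sample EM uses averages over $n$ samples instead. The fixed points of \eqref{eq:EM} are the stationary points of $L$. As \eqref{eq:EM} matches the sufficient statistics of an exponential family, the ascent inequality of \cite{DLR} reads
\begin{equation}
\label{eq:ascent}
L(\M^+)-L(\M)\ge\KL(\bm{\pi}^+\|\bm{\pi})+\sum_j\pi_j^+\KL\big(\Nor(\m_j^+,S^+)\,\|\,\Nor(\m_j,S)\big).
\end{equation}

EM commutes with invertible affine maps of the data. We may therefore assume that $\E\x=\mathbf{0}$, that $\Cov(\x)=I$, and that the class means lie on the first axis:
\begin{equation}
\label{eq:canonical}
\x=U\e_1+\z,\qquad \z\sim\Nor\big(\mathbf{0},\diag(\sigma^2,1,\dots,1)\big).
\end{equation}
Here $U$ is independent of $\z$, takes $k$ values, and has mean $0$ and variance $v=1-\sigma^2$. The LDA direction is $\e_1$. The decomposition of the global covariance used in \cite{MILDA} becomes
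\begin{equation}
\label{eq:decomp}
S^+=I-\sum_j\pi_j^+\m_j^+\m_j^{+\top}.
\end{equation}
For a unit vector $\uu$, the density of $\uu^\top\x$ is at most $1/(\sqrt{2\pi}\sigma)$. With probability at least $1/2$, this variable is thus at distance at least $\sigma/(2\ell)$ from all the points $\uu^\top\m_j^+$. Consequently,
\begin{equation}
\label{eq:Sbound}
\frac{\sigma^2}{8\ell^2}I\preceq S^+\preceq I.
\end{equation}

\subsection{Preliminaries: the fixed points of EM}
\label{subsec:fixed}
We first show that a fixed point can only discriminate along the LDA direction.

\begin{lemma}
\label{lem:align}
At a fixed point of \eqref{eq:EM}, every $\m_j$ is a multiple of $\e_1$, and $S=\diag(\hat\sigma^2,1,\dots,1)$ for some $\hat\sigma>0$.
\end{lemma}
\begin{proof}
Let $\uu\perp\e_1$ be a unit vector. Put $\omega_j=\uu^\top S^{-1}\m_j$, $\varphi=\sum_j\omega_jr_j$ and $\g=\E[\varphi\x]$. By \eqref{eq:decomp},
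\[
\g=(I-S)S^{-1}\uu=S^{-1}\uu-\uu,\qquad
\sum_j\pi_j\omega_j^2=\uu^\top S^{-1}(I-S)S^{-1}\uu=(\g+\uu)^\top\g .
\]
The variable $\uu^\top\x$ is standard normal and independent of the rest of $\x$. Gaussian integration by parts gives
\[
\uu^\top\g=\E\,\partial_\uu\varphi=\E\Big[\sum_jr_j\omega_j^2-\varphi^2\Big]=(\g+\uu)^\top\g-\E\varphi^2 .
\]
Hence $\E(\varphi-\g^\top\x)^2=\E\varphi^2-\|\g\|^2=0$. Since $\varphi$ is bounded, this forces $\g=\mathbf{0}$. Thus $S\uu=\uu$, and \eqref{eq:decomp} gives $\uu^\top\m_j=0$ for all $j$.
\end{proof}

On the first axis we count zeros. The tools are classical: Descartes' rule for the Gaussian kernel \cite{Karlin}, Lindsay's gradient function \cite{Lindsay}, deconvolution by the narrower Gaussian as in \cite{KMV}, and Gauss quadrature, which is used for mixtures in \cite{WY}.

\begin{lemma}
\label{lem:descartes}
Let $\xi$ be a signed measure on $\R$ such that $|\xi|*\phi_s$ is finite everywhere. If $Q$ is a polynomial of degree $j$ with only real roots and $Q\xi$ is a nonzero nonnegative measure, then $\xi*\phi_s$ has at most $j$ real zeros, counted with multiplicity. In particular, there are at most $2j$ zeros if $\xi\ne0$ is nonnegative outside a set of $j$ points.
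\end{lemma}
\begin{proof}
We have $e^{t^2/2s^2}(\xi*\phi_s)(t)=\int e^{ty/s^2}\phi_s(y)\,\xi(dy)$. The operator $Q(s^2\,d/dt)$ turns this into a strictly positive function, and by Rolle's theorem each of its first-order factors removes at most one zero. For the last claim, let $Q$ have a double root at each of the $j$ points. If this gives $Q\xi=0$, then $\xi$ is supported on these points, and we instead let $\pm Q$ vanish at all of its atoms but one.
\end{proof}

In the next theorem, two mixtures are close if their covariance matrices are close and their mixing measures $\sum_j\pi_j\delta_{\m_j}$ are close in Wasserstein distance.

\begin{theorem}
\label{thm:landscape}
(i) A fixed point of \eqref{eq:EM} either has law $P$, or has fewer than $k$ distinct means and $\hat\sigma>\sigma$. (ii) For every $K\ge k$, the only local maximum of $L$ among mixtures with at most $K$ components is $P$.
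\end{theorem}
\begin{proof}
Take a fixed point and merge components with equal means, which leaves a fixed point with $\ell$ distinct means. By Lemma~\ref{lem:align}, it can differ from $P$ only in the first coordinate. Let $p$ and $f=\sum_{j\le\ell}\pi_j\phi_{\hat\sigma}(\cdot-m_j)$ be the true and fitted densities of that coordinate, and assume $f\neq p$. Define
\[
G(m)=\int\Big(\frac{p(x)}{f(x)}-1\Big)\phi_{\hat\sigma}(x-m)\,dx .
\]
The integral converges absolutely, since $\phi_{\hat\sigma}(x-m)/f(x)$ grows at most exponentially in $x$. The three equations in \eqref{eq:EM} state, in order, that
\begin{equation}
\label{eq:stationary}
G(m_j)=0,\qquad G'(m_j)=0,\qquad \sum_j\pi_jG''(m_j)=0 .
\end{equation}

If $\hat\sigma\le\sigma$, then $p-f=\xi*\phi_{\hat\sigma}$, where $\xi$ is a probability measure minus $\ell$ atoms. If $\hat\sigma>\sigma$, then $f-p=\xi*\phi_\sigma$, where $\xi$ is a probability measure minus $k$ atoms. By Lemma~\ref{lem:descartes}, $p-f$ has at most $2\ell$ zeros in the first case and at most $2k$ in the second. The same bounds hold for $G$, with multiplicity: apply the lemma to the density $p/f-1$, with the roots of $Q$ at its sign changes.

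Suppose that $\hat\sigma\le\sigma$ or $\ell\ge k$. Then $G$ has at most $2\ell$ zeros, so the $m_j$ are zeros of order exactly two and there are no others. Hence $G$ never changes sign, and the numbers $G''(m_j)$ are nonzero with a common sign. This contradicts \eqref{eq:stationary} and proves (i).

For (ii), a local maximum is stationary in its own parameters, so it is a fixed point. If it is not $P$, then $\ell<k$ and $G$ has at most $2k$ zeros. If $G(m)>0$ for some $m$, we add a component at $m\e_1$ with weight $\epsilon$. The right derivative of $L$ at $\epsilon=0$ is $G(m)>0$.

Otherwise $G\le0$, and all its zeros have even order. Let $2r$ be the smallest order among the $m_j$. The zero count gives $r\ell\le k$, so there is room to split every component into $r$ parts. Let $W$ follow the $r$-point Gauss-Hermite rule, for which $\E W^i=\E Z^i$ when $i<2r$, and $\E W^{2r}=\E Z^{2r}-r!$. Consider
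\[
f_\epsilon(x)=\sum_j\pi_j\,\E\,\phi_{\sqrt{\hat\sigma^2-\epsilon^2}}(x-m_j-\epsilon W).
\]
With $Z$ in place of $W$ this expression equals $f$. Taylor's theorem therefore gives $f_\epsilon=f-\frac{r!}{(2r)!}\epsilon^{2r}f^{(2r)}+O(\epsilon^{2r+1})$ pointwise. Each $\epsilon$-derivative of $\log f_\epsilon(x)$ is bounded by a polynomial in $x$, uniformly for small $\epsilon$, so we may expand under the integral. The likelihood changes by
\[
-\frac{r!}{(2r)!}\,\epsilon^{2r}\sum_j\pi_jG^{(2r)}(m_j)+O(\epsilon^{2r+1}).
\]
Every $G^{(2r)}(m_j)$ is nonpositive and at least one is negative, so the change is positive for small $\epsilon$.
\end{proof}

To pass from fixed points to trajectories, we must allow weights to vanish in the limit.

\begin{theorem}
\label{thm:dichotomy}
Run population EM from any model, with any number of components. Either $\KL(P\|f_{\M_t})\to0$, or every limit point of the fitted distributions is a fixed point with fewer than $k$ distinct means. The first alternative holds if some $L(\M_t)$ exceeds the supremum of $L$ over mixtures with $k-1$ components.
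\end{theorem}
\begin{proof}
By \eqref{eq:decomp} and \eqref{eq:Sbound}, every subsequence has a further subsequence along which the weights converge, $S_t$ converges to a positive definite matrix, and the means with a positive limiting weight converge. Call these components surviving, and let $\M$ be the limiting model that they form. As $L$ is bounded above, the right-hand side of \eqref{eq:ascent} tends to zero. Hence $\M_{t+1}$ has the same limits along this subsequence.

For a component that does not survive, $\E r_{j,t}=\pi_{j,t+1}\to0$. Its contribution to $S_{t+1}$ is at most $\E[r_{j,t}\x\x^\top]$, which tends to zero. The posteriors of the surviving components then converge in probability to those of $\M$. Passing to the limit in \eqref{eq:EM} shows that $\M$ is a fixed point.

Along the subsequence, $f_{\M_t}\to f_\M$ pointwise, and hence in total variation. Also $|\log f_{\M_t}(\x)|\le C(1+\|\x\|^2)$, so the increasing sequence $L(\M_t)$ tends to $L(\M)$. If one such $\M$ has law $P$, then $\KL(P\|f_{\M_t})\to0$ along the whole sequence. Otherwise every such $\M$ has fewer than $k$ distinct means by Theorem~\ref{thm:landscape}, and $L(\M_t)\le L(\M)$ for all $t$.
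\end{proof}

For $k=2$, the second alternative says that the fitted distribution tends to $\Nor(\mathbf{0},I)$. We call this \emph{collapse}.

\subsection{The two-class framework}
\label{subsec:framework}
From now on $k=\ell=2$. Let $q\ge1/2$ be the weight of the larger class. We orient $\e_1$ so that $U=(1-q)\Delta$ with probability $q$ and $U=-q\Delta$ otherwise, with $\Delta>0$. Put
\[
\kappa=-\E U^3,\qquad \kappa'=v^2-\tfrac13\E U^4 .
\]
If $q>1/2$, then $\kappa>0$. If $q=1/2$, then $\kappa=0$ and $\kappa'>0$.

The soft label of a model is $\tau=r_1-r_2=\tanh(\w^\top\x+b)$, where
\[
\w=\tfrac12S^{-1}(\m_1-\m_2),\qquad b=\tfrac12\log(\pi_1/\pi_2)-\tfrac12\w^\top(\m_1+\m_2).
\]
The offset $b$ is the score of the global mean. Let $\thb=(\w,b)$, and let $\thb^*$ be its true value when the larger class is listed first. Exchanging the two components turns $\thb$ into $-\thb$.

With $\nu=\E\tau$ and $\g=\E[\tau\x]$, the update \eqref{eq:EM} gives $\pi_{1,2}^+=(1\pm\nu)/2$, $\m_{1,2}^+=\pm\g/(1\pm\nu)$ and $S^+=I-\g\g^\top/(1-\nu^2)$. As in \cite{MILDA}, the Sherman-Morrison identity removes the matrix inverse. EM becomes the map $\thb^+=F(\thb)$ given by\footnote{Day \cite{Day} already wrote the likelihood equations in terms of the discriminant and the global covariance. See \cite{DDW} for the balanced case.}
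\begin{equation}
\label{eq:F}
\w^+=\frac{\g}{D},\qquad b^+=\artanh\nu+\frac{\nu\|\g\|^2}{D(1-\nu^2)}=\frac{\nu}{D}-\chi(\nu),
\end{equation}
with $D=1-\nu^2-\|\g\|^2$ and $\chi(\nu)=\frac{\nu}{1-\nu^2}-\artanh\nu=\frac23\nu^3+O(\nu^5)$.

Write $\w=a\e_1+\w_\perp$ with $\w_\perp\perp\e_1$, and put $c=\|\w_\perp\|$ and $s=\|\w\|$. Define $\rho^2=\sigma^2a^2+c^2$, $h(y)=\E\tanh(y+\rho Z)$ and $A=\E(1-\tau^2)$. Integration by parts in $\z$ gives
\begin{equation}
\label{eq:moments}
\nu=\E h(aU+b),\quad A=\E h'(aU+b),\quad g_1=\E[Uh(aU+b)]+\sigma^2aA,\quad \g_\perp=A\w_\perp .
\end{equation}
Therefore,
\begin{equation}
\label{eq:shrink}
\w_\perp^+=\lambda\w_\perp,\qquad \lambda=\frac AD=1-\frac RD,\qquad R=\E\tau^2-\nu^2-\|\g\|^2 .
\end{equation}
Here $R$ is the mean squared error of the best affine approximation of $\tau$, so $0<\lambda<1$ whenever $\w\ne\mathbf{0}$. The triple $(a,b,c)$ evolves under a smooth map that does not depend on $d$, which we call the \emph{reduced map}. The next lemma collects the estimates on it that we need.

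\begin{lemma}
\label{lem:expand}
Fix $M,K>0$ and let $s\le M$. With constants that may depend on $M$, and in (d) on $K$:
\begin{enumerate}
\item[(a)] Uniformly in $b$, we have $a^+=\lambda a(1+\kappa\vartheta a+O(a^2))$. Here $\vartheta=-h''(b)/(2h'(b))$ is odd in $b$, and $C^{-1}\tanh b\le\vartheta\le1$ for $b\ge0$.
\item[(b)] Uniformly in $b$, we have $\rho^4(\E h''(aU+b))^2/(2D)\le1-\lambda\le Cs^4$.
\item[(c)] If $|b|\le M$, then $b^+=b+O(|a|^3+s^6)$.
\item[(d)] If $0\le b\le Ka$, then
\[
a^+=\lambda\big(a+\kappa a^2b+\kappa'a^3+O(s^2a^3)\big),\qquad b^+=\lambda\big(b+\tfrac{\kappa}{3}a^3+O(s^2a^3)\big).
\]
\item[(e)] Both $a^+$ and $b^+-b$ extend to smooth functions of $a$, $c$ and $y=e^{-2b}\in[0,1]$. At $y=0$,
\[
a^+=\Phi(a),\qquad b^+-b=\Phi(a)^2-a^2-\tfrac12H(a),
\]
where $H(a)=\log\E e^{-2aU}-2va^2$ and $\Phi(a)=a+\frac14H'(a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $j\ge1$ we have $|\tanh^{(j)}|\le C_j\tanh'$, with $C_2=2$. The function $h$ inherits these bounds, and in particular $h'(b+t)\le e^{2|t|}h'(b)$. Expanding \eqref{eq:moments} around $b$ gives $A=h'(b)(1+O(a^2))$, $A\ge h'(b)/C$, and
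\begin{equation}
\label{eq:discrepancy}
g_1-aA=\E[Uh(aU+b)]-va\,\E h'(aU+b)=-\tfrac{\kappa}{2}a^2h''(b)+O(|a|^3h'(b)).
\end{equation}
Since $a^+=\lambda g_1/A$, the expansion follows. The function $h'$ is even and log-concave, being a Gaussian smoothing of $\sech^2$. Thus $\vartheta$ is odd and nondecreasing in $b$. Its slope at $b=0$ is positive, because $h'''(0)=\rho^{-2}\Cov(Z^2,\sech^2\rho Z)<0$ for $\rho>0$, and $h'''(0)=-2$ for $\rho=0$. Compactness in $\rho$ gives the lower bound on $\vartheta$ for small $b$, and monotonicity extends it to all $b\ge0$.

(b) Comparing $\tau$ with $\tanh b+\w^\top\x\sech^2b$ gives $R\le Cs^4\sech^4b$, while $D\ge A\ge C^{-1}\sech^2b$. For the lower bound, take $Z=\w^\top\z/\rho$. The variable $Z^2-1$ has variance $2$ and is orthogonal to all affine functions of $\x$. Hence $R\ge\frac12(\E[\tau(Z^2-1)])^2$, and $\E[\tau(Z^2-1)]=\rho^2\E h''(aU+b)$.

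(c) Replacing $U$ by a $\Nor(0,v)$ variable changes $\nu$ and $A$ by $O(|a|^3)$. Moreover, $\|\g\|^2=s^2A^2+O(|a|^3)$ by \eqref{eq:discrepancy}. It thus suffices to treat $a=0$ with the same $s$. Put $T=\tanh b$ and $u=1-T^2$. Then
\[
\nu=T-s^2Tu+s^4u(2T-3T^3)+O(s^6),\qquad \artanh\nu=b-s^2T+2s^4Tu+O(s^6).
\]
Using $D=A+O(s^4)$, $1-\nu^2=D+s^2A^2$ and $A=u+O(s^2)$, we also get
\[
\frac{\nu\|\g\|^2}{D(1-\nu^2)}=\frac{\nu s^2}{1+s^2A}+O(s^6)=s^2T-2s^4Tu+O(s^6).
\]
The two terms of \eqref{eq:F} add up to $b+O(s^6)$.

(d) The odd function $h$ satisfies $h(y)=h_1y+\frac16h_3y^3+O(|y|^5)$ and $h'(y)=h_1+\frac12h_3y^2+O(y^4)$, with $h_1=1+O(s^2)$ and $h_3=-2+O(s^2)$. Inserting $y=aU+b=O(a)$ in \eqref{eq:moments} gives
\begin{align*}
g_1-aA&=h_3\big[\tfrac16a^3(\E U^4-3v^2)+\tfrac12a^2b\,\E U^3\big]+O(a^5),\\
\nu-bA&=h_3\big[\tfrac16a^3\E U^3-\tfrac13b^3\big]+O(a^5).
\end{align*}
Furthermore, $1/A=1+O(s^2)$ and $D\chi(\nu)=\frac23b^3+O(s^2a^3)$. Now use $a^+=\lambda g_1/A$ and $b^+=\lambda(\nu-D\chi(\nu))/A$. The terms in $b^3$ cancel.

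(e) The function $r_2/y=e^{-2\w^\top\x}/(1+ye^{-2\w^\top\x})$ is smooth for $y\ge0$, with integrable bounds on all derivatives. Hence $\pi_2^+/y$, $\m_2^+$, $\m_1^+=-\pi_2^+\m_2^+/\pi_1^+$ and $S^+$ are smooth. Let $\Lambda(\w)=\log\E e^{-2\w^\top\x}=2s^2+H(a)$. At $y=0$ these four quantities equal $e^\Lambda$, $-\nabla\Lambda/2$, $\mathbf{0}$ and $I$. This gives $\w^+=\nabla\Lambda/4$ and $b^+-b=\|\w^+\|^2-\Lambda/2$.
\end{proof}

By (a), a small signal $a$ gains on the noise $c$ when $a$ and $b$ have the same sign. Although $a$ is unknown, its sign is visible without labels whenever $q>1/2$, because
\begin{equation}
\label{eq:skew}
\E(\w^\top\x)^3=-\kappa a^3 .
\end{equation}
This one bit is enough for global convergence. The invariant region in the proof has an analogue for known covariance in \cite{XHM18}.

\begin{theorem}
\label{thm:global}
Let $a_0\neq0$, and assume that $b_0=0$ or $b_0\,\E(\w_0^\top\x)^3<0$. Then population EM converges to the true mixture, and $\thb_t\to\sign(a_0)\thb^*$. The Jacobian of the reduced map at $\thb^*$ has spectral radius less than $1$, so the convergence is eventually geometric.
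\end{theorem}
\begin{proof}
By symmetry and \eqref{eq:skew}, we may assume $a_0>0$ and $b_0\ge0$, with $b_0=0$ if $q=1/2$.

\emph{1) The region is invariant and $\w_t$ is bounded.} Let $a>0$ and $b\ge0$. Since $h$ is increasing, \eqref{eq:moments} gives $a^+>0$. The function $h$ is odd, and it is concave on $[0,\infty)$ by Lemma~\ref{lem:expand}(a). Hence $h(y)/y$ is nonincreasing for $y>0$, and
\[
\nu\ge\E h(aU)=q\,h\big((1-q)a\Delta\big)-(1-q)\,h(qa\Delta)\ge0 .
\]
Thus $b^+\ge0$ by \eqref{eq:F}. If $q=1/2$ and $b=0$, then $\nu=0$ and $b^+=0$. Next, $D/(1-\nu^2)$ is an eigenvalue of $S^+$, so it is bounded below by \eqref{eq:Sbound}. Since $\E[U\tau]=\E[U(\tau\pm1)]$, we have $|\E[U\tau]|\le\Delta(1-|\nu|)\le CD$. Therefore $a^+\le\sigma^2a+C$, while $c^+\le c$.

Suppose now that EM collapses. Then
\begin{equation}
\label{eq:star}
\w_t\to\mathbf{0}\quad\text{along every subsequence on which $b_t$ is bounded.}
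\end{equation}
Indeed, at a limit point with $\w\ne\mathbf{0}$ we have $\w^\top\g>0$, so the next models would converge to one with positive weights and distinct means.

\emph{2) Collapse forces $a_t\to0$.} For $q=1/2$ this follows from \eqref{eq:star}, so let $q>1/2$. The function $H$ and its first two derivatives vanish at $0$. Under the tilt $e^{-2aU}$, the probability of the smaller class increases from $1-q$ to $1$, and $H'''$ is positive exactly while this probability is below $1/2$. Also $H''\to-4v$ as $a\to\infty$. Hence each of $H'''$, $H''$ and $H'$ is first positive and then negative on $(0,\infty)$. Let $a^\circ$ be the positive zero of $H'$, so that $H(a^\circ)>0$.

The map $\Phi$ has derivative at least $\sigma^2$, and $\Phi(a)-a$ has the sign of $a^\circ-a$ for $a>0$. Its iterates thus converge to $a^\circ$ from every $a>0$, and it maps any small compact interval $J$ around $a^\circ$ into the interior of $J$. By Lemma~\ref{lem:expand}(e), we can choose $J$ and $B$ such that
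\begin{equation}
\label{eq:return}
a\in J,\ b\ge B\quad\Longrightarrow\quad a^+\in J,\ b^+\le b-H(a^\circ)/4 .
\end{equation}
Assume $a_{t_i}\to\bar a>0$. Then $b_{t_i}\to\infty$ by \eqref{eq:star}. For fixed $j$, Lemma~\ref{lem:expand}(e) gives $b_{t_i+j}\to\infty$ and $a_{t_i+j}\to\Phi^j(\bar a)$, which lies in the interior of $J$ if $j$ is large. Repeated use of \eqref{eq:return} then produces arbitrarily late times with $a_t\in J$ and $0\le b_t<B$. This contradicts \eqref{eq:star}.

\emph{3) But $a_t$ cannot tend to $0$.} We construct a sequence $N_t$ such that, for all large $t$,
\begin{equation}
\label{eq:N}
a_t\le N_t\le Ca_t,\qquad N_{t+1}\ge\lambda_tN_t(1+a_t^2/C).
\end{equation}
Choose $K>0$ with $\kappa K^2+\kappa'K>\kappa/3$. If $q>1/2$, Lemma~\ref{lem:expand}(a) lets us take $K$ so large that $a^+\ge\lambda a(1+a^2)$ whenever $b\ge Ka$ and $a$ is small. If $b_t>Ka_t$ for all large $t$, which requires $q>1/2$, we take $N_t=a_t$.

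Otherwise $b_t\le Ka_t$ infinitely often. By \eqref{eq:star} and the monotonicity of $c_t$, we then have $s_t\to0$. At such a time, Lemma~\ref{lem:expand}(d) gives
\[
Ka^+-b^+=\lambda\big[(Ka-b)(1-\kappa Ka^2)+a^3\big(\kappa K^2+\kappa'K-\tfrac\kappa3+O(s^2)\big)\big],
\]
which is nonnegative for small $s$. Thus $b_t\le Ka_t$ for all large $t$. Let $\omega$ be the positive root of $\omega^2=\kappa'\omega+\kappa^2/3$, and take $N=a+\kappa b/\omega$. Lemma~\ref{lem:expand}(d) gives $N^+=\lambda N(1+\omega a^2+O(s^2a^2))$, so \eqref{eq:N} holds again.

By \eqref{eq:shrink} and \eqref{eq:N}, the ratio $c_t/N_t$ is eventually nonincreasing. Hence $s_t=O(a_t)$, and $1-\lambda_t=O(a_t^4)$ by Lemma~\ref{lem:expand}(b). Then \eqref{eq:N} shows that $N_t$ is eventually increasing, although it is positive and tends to $0$. So EM does not collapse. Theorem~\ref{thm:dichotomy}, the identifiability of Gaussian mixtures and $a_t>0$ give $\thb_t\to\thb^*$.

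\emph{4) The Jacobian.} Since $(a^+,b^+)$ is even in $c$ and $c^+=\lambda c$, the Jacobian at $\thb^*$ is block diagonal, with eigenvalue $\lambda<1$ in the direction of $c$. The other block comes from EM on the line. There, the law of a sample $x$ and its label $Y=\pm1$ is an exponential family with statistic $\mathbf{T}=(xY,Y,x,x^2)$, whose first two natural parameters are $a$ and $b$. In natural parameters, the Jacobian of EM at the truth is
\[
\Cov(\mathbf{T})^{-1}\,\E\Cov(\mathbf{T}\mid x)=I-\Cov(\mathbf{T})^{-1}\Cov(\E[\mathbf{T}\mid x]).
\]
The functions $1,x\tau,\tau,x,x^2$ are linearly independent, so its eigenvalues lie in $[0,1)$. The update depends only on $(a,b)$, so they include the eigenvalues of the $(a,b)$ block.
\end{proof}

The resulting procedure is given in Algorithm~\ref{alg}, with the convention $\sign0=0$. By Theorem~\ref{thm:global}, its population version succeeds with probability one on every two-class mixture. Table~\ref{tab} collects the outcomes proved in this paper.

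\begin{algorithm}[h]
\caption{Minimally informed EM}
\label{alg}
\KwData{unlabelled data, constants $s_0>0$ and $\beta>0$}
\KwResult{discriminant $(\w,b)$}
Centre and whiten the data\\
Draw $\w_0$ uniformly from the sphere of radius $s_0$\\
$b_0\longleftarrow-\beta\,\sign\E(\w_0^\top\x)^3$\\
Iterate \eqref{eq:F}
\end{algorithm}

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
\textbf{Classes} & \textbf{Start} ($a_0\ne0$) & \textbf{Outcome of population EM}\\
\hline
any & $b_0=0$ & true mixture\\
unequal & $b_0\,\E(\w_0^\top\x)^3<0$ & true mixture, in $\Theta(\alpha^{-4/3})$ iterations\\
unequal & $b_0\,\E(\w_0^\top\x)^3>0$, $\alpha$ small & single Gaussian
\end{tabular}
\caption{Outcomes for two classes. Here $\alpha=|a_0|/s_0$ is the absolute cosine between $\w_0$ and the LDA direction.}
\label{tab}
\end{table}

\section{Sensitivity to errors in the sign and in the data}
\label{sec:sensitivity}
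So far, the sign was correct and all expectations were exact. We now drop each of these assumptions in turn. In the rest of the paper $q>1/2$, the values $s_0>0$ and $\beta=|b_0|>0$ are fixed, and constants may depend on them. We write $\alpha=|a_0|/s_0$.

\subsection{Errors in the sign}
A random start has $\alpha\approx d^{-1/2}$. At first, it therefore follows the trajectory of the reduced map with $a=0$, which we call the \emph{null trajectory}. This trajectory never forgets the sign of its offset.

\begin{lemma}
\label{lem:null}
If $a_0=0$ and $s_0,b_0>0$, then $s_t\to0$ and $b_t$ converges to a limit $\bar b\in(0,\infty)$.
\end{lemma}
\begin{proof}
Here $a^+=0$, $s^+=\lambda s$ and $b^+>0$. By Lemma~\ref{lem:expand}(c) and (e), $b^+-b$ is a smooth function of $(s,y)$ that vanishes at $y=0$, at $y=1$, and to order six at $s=0$. Moreover, $h'(b)\ge y/C$ and $D\le2(1-\nu)\le Cy$. With Lemma~\ref{lem:expand}(a), (b) and $\tanh b=(1-y)/(1+y)$, this gives
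\begin{equation}
\label{eq:null}
|b^+-b|\le Cs^6y\tanh b,\qquad 1-\lambda\ge C^{-1}s^4y\tanh^2b .
\end{equation}
It follows that
\[
|\log\cosh b^+-\log\cosh b|\le C|b^+-b|\tanh b\le C\big(s^2-(s^+)^2\big).
\]
The right-hand side telescopes, so $b_t$ has a finite limit $\bar b\ge0$. Since $\lambda<1$ wherever $s>0$, we also get $s_t\to0$.

Suppose that $\bar b=0$. Summing the last display from time $t$ onwards gives $b_t\le Cs_t$ for large $t$. The smooth function $\Xi(s,b)=b^+-\lambda b$ is odd in $b$. By \eqref{eq:F} and $\partial_b\nu=A$, its $b$-derivative vanishes at $b=0$. It is also $O(s^4)$. Hence $\Xi=b^3s^4\Xi_0$ with $\Xi_0$ smooth, and \eqref{eq:null} shows that $\Xi_0(0,0)>0$. For large $t$, the ratio $x_t=b_t/s_t$ therefore satisfies
\[
x_{t+1}\ge x_t(1+x_t^2s_t^6/C).
\]
On the other hand, comparing $\tau$ with $\w^\top\x+b$ gives $1-\lambda_t\le Cs_t^6$. As $s_t\to0$, the sum $\sum_ts_t^6$ must diverge. Then $x_t\to\infty$, which contradicts $b_t\le Cs_t$.
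\end{proof}

We next look near the end of the null trajectory. For $\bar b\ne0$, let
\[
\Omega=\{a>0,\ s\le\epsilon,\ |b-\bar b|\le|\bar b|/2\}.
\]
By Lemma~\ref{lem:expand}(a)--(c), there is a constant $C_0\geq 1$, depending on $\bar b$ but not on $\epsilon$, such that on $\Omega$, for all small $\epsilon$,
\begin{equation}
\label{eq:local}
a^+=\lambda a\big(1+\sign(\bar b)\gamma a\big),\qquad \frac{s^4}{C_0}\le1-\lambda\le C_0s^4,\qquad |b^+-b|\le C_0(a^2+s^5),
\end{equation}
where $\gamma=\gamma(\thb)\in[1/C_0,C_0]$. We also use $\lambda\ge1/2$ and $s^5\le8(a^5+c^5)$.

\begin{theorem}
\label{thm:collapse}
Let $q>1/2$. (i) In every dimension, population EM collapses from a nonempty open set of starts. (ii) There is an $\alpha_0>0$, independent of $d$, such that it collapses whenever $\alpha\le\alpha_0$ and $b_0\,\E(\w_0^\top\x)^3>0$. Hence, for fixed $q$, $\sigma$, $s_0$ and $b_0\neq0$, and a uniformly random direction of $\w_0$, the probability of finding the true mixture tends to $1/2$ as $d\to\infty$.
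\end{theorem}
\begin{proof}
Let $\bar b<0$, and start from a point with $a>0$, $s<\epsilon$ and $|b-\bar b|<\epsilon$. While the trajectory is in $\Omega$,
\[
0<a^+\le a-a^2/C_0,\qquad c^+\le c-c^5/C_0 .
\]
Thus $s$ decreases and $\sum_t(a_t^2+s_t^5)\le C\epsilon$, with $C$ independent of $\epsilon$. By \eqref{eq:local}, $b$ moves by at most $C\epsilon$ in total. For small $\epsilon$ the trajectory never leaves $\Omega$, and $\w_t\to\mathbf{0}$. This proves (i).

For (ii), we may assume $a_0>0$ and $b_0<0$. By Lemma~\ref{lem:null} and symmetry, the null trajectory from $(s_0,b_0)$ tends to $(0,\bar b)$ with $\bar b<0$. It reaches $s<\epsilon$, $|b-\bar b|<\epsilon$ in finitely many steps. By continuity of the reduced map, so does every trajectory with small $\alpha$, and $a_t$ stays positive. The previous paragraph then applies. For a random direction, $\alpha\to0$ in probability and the sign of $a_0$ is uniform. The other sign succeeds by Theorem~\ref{thm:global}.
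\end{proof}

\subsection{Sampling errors}
After centring the $n$ samples and multiplying them by the inverse square root of their covariance, sample EM is again \eqref{eq:F}, with empirical averages in $\nu$ and $\g$. Call this map $\hat F$. As in \cite{WZ,Dwivedi}, we need an error bound that shrinks with $\w$. Whitening makes the first two empirical moments exact, so the error is quadratic in $s$.

\begin{lemma}
\label{lem:sample}
Fix $M\ge1$, let $n\ge C(d\log n)^2$, and put $\eta=C\sqrt{d\log n/n}$. With probability at least $1-2/n$,
\begin{equation}
\label{eq:perturb}
\|\hat F(\thb)-F(\thb)\|\le\eta s^2\qquad\text{for all }\|\thb\|\le M .
\end{equation}
On the same event, the whitening map is within $\eta$ of the identity, and for every unit $\uu$ the average of $\x(\uu^\top\x)^2$ over the whitened samples is within $\eta$ of its population value.
\end{lemma}
\begin{proof}
Write $\tanh(b+y)=\tanh b+y\sech^2b+y^2\varphi(b,y)$, where $\varphi(b,y)=\int_0^1(1-t)\tanh''(b+ty)\,dt$ is bounded and Lipschitz. Consider the functions
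\[
\x\mapsto l_1(\x)\,l_2(\x)^2\,\varphi\big(b,s\,l_2(\x)\big),\qquad |b|\le M,\quad 0\le s\le M,
\]
where $l_1,l_2$ are affine with coefficient vectors of norm at most $2$. Under \eqref{eq:canonical}, they have bounded $\psi_{2/3}$ Orlicz norm. For i.i.d.\ variables with this property, the sample mean is within $C(\sqrt{t/n}+t^{3/2}/n)$ of the mean with probability at least $1-2e^{-t}$ \cite[Theorem~3.1]{KC}. Apply this with $t=Cd\log n$ on an $n^{-5}$-net of the parameters. The functions are $C(1+\|\x\|)^4$-Lipschitz in the parameters, and by Markov's inequality the average of $(1+\|\x\|)^4$ is at most $Cnd^2$ with probability $1-1/n$. The deviation is therefore $O(\sqrt{d\log n/n})$ uniformly over the class.

Taking $s=0$ and $b=1$ shows that this covers all moments of order at most three. Whitening thus changes the coefficients of $l_1$ and $l_2$ by $O(\sqrt{d\log n/n})$. The population means are $C$-Lipschitz in these coefficients, so the same deviation bound holds for the whitened samples and unit coefficient vectors. For those samples, the affine part of $\tanh(b+\w^\top\x)$ contributes no error to $(\nu,\g)$. The remainder contributes $O(s^2\sqrt{d\log n/n})$. Finally, $D\ge A\ge1/C$ when $\|\thb\|\le M$, and \eqref{eq:F} is Lipschitz in $(\nu,\g)$ wherever $D$ is bounded below.
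\end{proof}

\section{Computational cost}
\label{sec:cost}
With a known covariance and a fixed separation, the number of iterations is logarithmic \cite{WZ}. A learned covariance absorbs the second-order signal, and the number becomes polynomial in $d$. The next theorem includes population EM as the case $\eta=0$.

\begin{theorem}
\label{thm:time}
Let $q>1/2$, $a_0>0$ and $b_0=\beta>0$. There are constants $M$ and $C$ with the following property. If a map $\hat F$ satisfies \eqref{eq:perturb} with $\eta\le\alpha^2/C$, then its iterates satisfy
\begin{align*}
a_t/s_t&\le C\alpha &&\text{for } t\le\alpha^{-4/3}/C,\\
\|\thb_t-\thb^*\|&\le C\eta+Ce^{-(t-t_1)/C} &&\text{for } t\ge t_1=C\alpha^{-4/3}.
\end{align*}
\end{theorem}
\begin{proof}
The triple $(a_t,b_t,c_t)$ follows the reduced map up to an error of $\eta s_t^2$ per step. We take $M$ large enough to contain, with room to spare, the bounded sets that appear below.

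\emph{1) The final phase.} Let $\mathcal{K}$ be a compact set of triples with $a>0$ and $b\ge0$. By Theorem~\ref{thm:global}, the reduced map is a contraction in a suitable norm on a ball around $\thb^*$, and every point of $\mathcal{K}$ is attracted to $\thb^*$. By compactness, a fixed number of steps takes $\mathcal{K}$ into the ball of half the radius. For small $\eta$, a perturbed trajectory from $\mathcal{K}$ is then in the ball, and $t$ steps later it is within $C\eta+Ce^{-t/C}$ of $\thb^*$. This proves the theorem when $\alpha$ is bounded below, so we may assume that $\alpha$ is small.

\emph{2) Entering $\Omega$.} Let $\bar b>0$ be the limit in Lemma~\ref{lem:null}. We will use small constants $\zeta$ and $\epsilon$, chosen in terms of $C_0$ and $\bar b$. Fix a time $t_0$ at which the null trajectory has $s\le\epsilon/8$ and $|b-\bar b|\le\epsilon/2$. Until then, our trajectory stays within $O(\alpha)$ of it, and $a^+=\lambda a(1+O(a))+O(\eta)$. At time $t_0$ we thus have
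\[
\alpha/C\le a\le C\alpha,\qquad 1/C\le c\le\epsilon/4,\qquad |b-\bar b|\le\epsilon .
\]

\emph{3) Inside $\Omega$.} Suppose that $\eta s^2\le\zeta a^2$ at the current step. Then \eqref{eq:local} holds for the perturbed step after enlarging $C_0$ once, and $|c^+-\lambda c|\le\zeta a^2$. With $\psi=(c-a)/a$ and $\zeta\le1/(2C_0)$, it follows that
\begin{equation}
\label{eq:psi}
c^+-a^+\le\lambda(c-a),\qquad \psi^+\le\frac{\psi}{1+\gamma a}.
\end{equation}
Thus $\psi$ never exceeds $\psi_{t_0}\le C/\alpha$, and $s\le(\psi+2)a\le Ca/\alpha$. Given the hypothesis on $\eta$, the supposition holds by induction as long as the trajectory is in $\Omega$.

Next, $a^+-a\ge a^2/(2C_0)-C_0s^5$ and $c-c^+\ge c^5/C_0-\zeta a^2$. For small $\zeta$ and $\epsilon$, the potential $V=a-8C_0(C_0+1)c$ therefore satisfies
\[
V^+-V\ge a^2/(4C_0)+s^5 .
\]
Up to and including the step that leaves $\Omega$, we have $s\le2\epsilon$. Summing and using \eqref{eq:local}, the total movement of $b$ is at most $\epsilon$ times a function of $C_0$. For small $\epsilon$, the trajectory can thus only leave through $s>\epsilon$. As $c-a\le\epsilon/4$ by \eqref{eq:psi}, it then has $a\ge\epsilon/4$. The exit point lies in a fixed compact set to which step 1 applies.

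\emph{4) Upper bound on the exit time.} Suppose that $\psi\le\Gamma$ for some $\Gamma\ge1$. This remains true in $\Omega$, and it gives $s\le3\Gamma a$. By \eqref{eq:local}, there is a $\gamma_0>0$, depending only on $C_0$, such that
\[
a^+\ge a\big(1+a/(4C_0)\big)\qquad\text{whenever } a\le a_\Gamma:=\gamma_0\Gamma^{-4/3}.
\]
So $1/a$ falls by at least $1/(8C_0)$ per step until $a>a_\Gamma$. Afterwards $a$ stays above $a_\Gamma/2$, because $a^+\ge a/2$. By \eqref{eq:psi}, another $O(\Gamma^{4/3})$ steps give $\psi\le\Gamma/2$.

Hence, if $a\ge a_\Gamma/6$ initially, then within $O(\Gamma^{4/3})$ steps we either leave $\Omega$ or reach $\psi\le\Gamma/2$ with $a\ge a_\Gamma/2\ge a_{\Gamma/2}/6$. At time $t_0$ these conditions hold with $\Gamma$ a power of two of order $1/\alpha$. Summing a geometric series, we reach $\Gamma=1$ in $O(\alpha^{-4/3})$ steps. If $\epsilon\le\gamma_0$, then $1/a$ falls at every further step in $\Omega$, and we leave after $O(1)$ more steps.

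\emph{5) Lower bound.} We have $\psi_{t_0}\ge1/(C\alpha)$. Consider the period during which $\psi\ge\psi_{t_0}/2\ge2$. The trajectory stays in $\Omega$ throughout, since $\psi\le1$ at the exit point. By \eqref{eq:psi}, the gap $u=c-a$ satisfies $u^+\le u(1-u^4/C_0)$. Hence $u_{t_0+t}\le C(1+t)^{-1/4}$, and $a_{t_0+t}\le C\alpha(1+t)^{-1/4}$ because $a=u/\psi$. The estimates of step 3 also give $\psi^+\ge\psi(1-Ca)$. In $t$ steps, $\log\psi$ thus drops by at most $C\alpha t^{3/4}$. The period lasts at least $\alpha^{-4/3}/C$ steps, and during it $a/s\le1/\psi\le C\alpha$.
\end{proof}

It remains to check that the sample reveals the correct sign.

\begin{corollary}
\label{cor:sample}
Let $q>1/2$, $d\ge2$ and $\delta\in(0,1)$. There is a constant $C=C(q,\sigma,s_0,\beta,\delta)$ such that, if Algorithm~\ref{alg} is run on $n\ge Cd^3\log n$ samples, then with probability at least $1-\delta$
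\[
\min_\pm\|\thb_t\pm\thb^*\|\le C\sqrt{d\log n/n}\qquad\text{for all } t\ge C(d^{2/3}+\log n),
\]
whereas $|a_t|/s_t\le C/\sqrt d$ for all $t\le d^{2/3}/C$.
\end{corollary}
\begin{proof}
We work on the event of Lemma~\ref{lem:sample}. Any two whitenings differ by an orthogonal map, so $\uu=\w_0/s_0$ is uniform in the coordinates of that lemma. Passing between those coordinates and \eqref{eq:canonical} changes $\thb_t$ and the direction of $\w_t$ by $O(\eta)$. With probability at least $1-\delta/2$, we have $\delta/(4\sqrt d)\le\alpha\le2/\sqrt{\delta d}$. The assumption on $n$ makes $\eta d$ as small as we wish, so the condition on $\eta$ in Theorem~\ref{thm:time} holds.

The error in the empirical value of $\E(\uu^\top\x)^3$ is an odd function of $\uu$, and its gradient has norm at most $3\eta$. By the Poincar\'e inequality on the sphere, its mean square is at most $9\eta^2/(d-1)$. With probability at least $1-\delta/4$, the error is thus $O(\eta/\sqrt{\delta d})$, which is less than $\kappa\alpha^3$. By \eqref{eq:skew}, the algorithm picks $b_0$ with the sign of $a_0$. Theorem~\ref{thm:time} now applies, if necessary after exchanging the components.
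\end{proof}

Whitening takes $O(nd^2+d^3)$ operations. Each iteration of \eqref{eq:F} then takes $O(nd)$, as no matrix has to be formed or inverted. The whole run in Corollary~\ref{cor:sample} thus costs $O(nd^2+nd\log n)$. Apart from the logarithmic term, this is the order of the cost of supervised LDA on the same samples.

\section{Conclusion \& Future Work}
\label{sec:conclusion}
We have determined the possible limits of population EM for collinear Gaussian classes when the weights, means and covariance are all learned. The likelihood has no spurious local maximum among mixture distributions, but EM can still fail by losing a component. For two classes, one bit computed from unlabelled data prevents this. For unequal classes and an off-centre random start, that bit raises the success probability from about $1/2$ to $1$, and the run takes $\Theta(d^{2/3})$ iterations.

Several questions remain. Our constants come partly from compactness, so their dependence on the separation and the class proportions is not explicit. We do not treat equal classes with an off-centre start, and we give no iteration count for centred starts. We do not claim that $d^3\log d$ samples are necessary for EM; for balanced classes, the spectral method of \cite{DDW} needs about $d^2$. For three or more classes, Theorem~\ref{thm:dichotomy} describes a basin of attraction, but gives no rule for starting inside it. Classes whose means are not collinear, or whose covariances differ, are outside the scope of our zero count.

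\end{document}
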